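# Outvote What You Cannot Retest: Learning Bounded In-Degree DAGs under Persistent Random Test Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional independence tests (CITs) make mistakes, and repeating a test repeats its mistake. Logical relations among tests have long been proposed as a remedy. We determine how much they can repair when each answer is wrong independently with probability at most $p<1/2$ and the true DAG on $m$ variables has in-degree at most $d$, with $p$ and $d$ fixed and known. In this model, PC and its deductive variant DF-PC can lose a constant fraction of the edges. We give a polynomial-time algorithm, Deduce-and-Vote, whose skeleton has at most $d\log_2\log_2 m+O(1)$ errors in total, with high probability. It conditions on at most $\log_2\log_2 m+O(1)$ variables. It recovers the Markov equivalence class exactly when the DAG has at least $\log_2\log_2 m+O(1)$ source nodes. For $d\ge2$ and $p>0$, we prove matching lower bounds for all algorithms, even those that see every answer. The worst-case number of errors is $\Theta(\log\log m)$, and the threshold on the number of sources is sharp up to an additive constant.

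## 1 INTRODUCTION

Constraint-based causal discovery infers a directed acyclic graph (DAG) from the outcomes of conditional independence tests (CITs). With a perfect tester, the PC algorithm [Spirtes et al., 2000] returns the Markov equivalence class of the true graph. With an imperfect tester, one false independence deletes a true edge for good. Running the test again on the same data gives the same outcome.

Distinct CI statements are logically related, however, so one test can vouch for another. Bromberg and Margaritis [2009] resolve conflicts among tests by argumentation, and Hyttinen et al. [2014] do so by global optimization. Colombo and Maathuis [2014] decide colliders by a majority over separating sets. Kim et al. [2024] check independence findings against lower-order tests. The DF-PC algorithm of Kim and Lee [2026] replaces tests by deductions whenever its rules apply. Kim and Lee stress DF-PC by flipping low-order oracle answers at random, with a fixed outcome for each query. They observe that false premises propagate, and they leave robustness as future work.

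The existing theory is cautionary. Faller and Janzing [2025] view a graph as an error-correcting code and ask which tests add useful redundancy. Harviainen et al. [2026] study a bounded number of adversarial errors. They show that two sparse DAGs can differ in a single CI statement, so that one error can prevent exact recovery. Their recovery algorithms therefore assume that the graph is identifiable despite the errors. These works do not say how much of an *arbitrary* sparse DAG survives when a constant fraction of all answers is wrong.

We show that, under independent errors, almost all of it survives and can be found in polynomial time. The damage is confined to about $\log\log m$ variables at the top of the graph, and in the worst case no algorithm does better.

**Motivating example** Let $y$ have the single parent $x$, and let $K$ consist of $\ell$ other non-descendants of $y$. For each $u\in K$, all $2^{\ell-1}$ queries $CI(y;u\mid \{x\}\cup T)$ with $T\subseteq K\setminus\{u\}$ have the answer "independent". If $u$ were adjacent to $y$, all of them would have the answer "dependent". These are distinct queries, so a majority over them is reliable once $2^\ell$ exceeds a constant multiple of $\log m$. The difficulty is to find $K$. It may be hidden among many descendants of $y$, and padding with a descendant can open a collider.

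**Contributions** Throughout, the in-degree bound $d$ and the error bound $p<1/2$ are fixed and known. First, we give **Deduce-and-Vote (DV)**, which runs in time $m^{d+O(1)}$ and, under independent errors, makes at most $d\log_2\log_2 m+O(1)$ skeleton errors with high probability (Thms. 1 and 2). Second, for $d\ge2$ and $p>0$, we prove that every algorithm makes at least $(c_d-o(1))\log_2\log_2 m$ errors on some DAG, where $c_d\ge\max\{(d-1)/2,\ d-\sqrt{2d}\}$ (Thm. 3). Third, the same theorems determine, up to an additive constant, how many source nodes guarantee exact recovery. They also show that at any fixed test order $k\ge d+2$, the optimal number of errors lies between two positive powers of $\log m$.

## 2 PRELIMINARIES

**Notations** Lowercase letters denote variables and capital letters denote sets. We write $S\cup v$ for $S\cup\{v\}$, and $\log$ has base 2. The true DAG $\mathcal G$ has vertex set $V$, with $|V|=m$. The parents and proper descendants of $x$ in $\mathcal G$ are $\mathrm{Pa}(x)$ and $\mathrm{De}(x)$. We put
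$$\mathrm{Nd}(x)=V\setminus(\mathrm{De}(x)\cup x),\qquad N(x)=\mathrm{Nd}(x)\setminus \mathrm{Pa}(x).$$
A *source* is a vertex without parents. A set is *ancestral* if it contains the parents of all its members.

The symbol $\perp\!\!\!\perp$ denotes d-separation in $\mathcal G$. Notation for any other DAG carries a subscript. A triple $a-c-b$ is *unshielded* if $a$ and $b$ are distinct and nonadjacent. It is a *v-structure* if, in addition, $a\to c\leftarrow b$. The *order* of a query $CI(a;b\mid S)$ is $|S|$, and exchanging $a$ and $b$ gives the same query. SHD denotes the number of vertex pairs on which two *skeletons* differ.

**Assumptions** We assume the causal Markov condition, faithfulness and causal sufficiency, so the correct answers are the d-separations of $\mathcal G$. Every vertex has at most $d\ge1$ parents. Out-degrees are unrestricted.

**Definition 1** (Persistent noise)**.** A random set $\mathcal E$ of queries is drawn once. The tester answers the queries in $\mathcal E$ wrongly and all others correctly. The noise is *$p$-bounded* if $\Pr[J\subseteq\mathcal E]\le p^{|J|}$ for every set $J$ of queries. It is *i.i.d. with rate $p$* if each query belongs to $\mathcal E$ independently with probability $p$.

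The upper bounds hold for all $p$-bounded noise. This includes independent errors whose rates vary from query to query but are at most $p$. The lower bounds hold already for i.i.d. noise. The analogous model for sorting was studied by Braverman and Mossel [2008].

**Rules from Graphoid Axioms** We use the compositional graphoid rules and a few standard facts about DAGs, all listed in Appendix A. Omitted proofs are in Appendix B.

## 3 REVISITING DEDUCTION UNDER TEST ERRORS

Deduction from strictly lower-order tests cannot protect the tests of order zero.

**Proposition 1.** *Under i.i.d. noise with rate $p$, PC, PC-stable and DF-PC each omit, in expectation, at least a fraction $p$ of the true edges.*

Indeed, all three test every pair marginally, delete the edge if the answer is "independent", and never restore it. We therefore look for statements that rest on no single answer.

### 3.1 CHARACTERIZING STATEMENTS THAT CAN BE VOTED ON

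**Proposition 2** (Padding)**.** *Let $\{v\}$, $K$ and $S$ be disjoint.*

1. *If $v\perp\!\!\!\perp K\mid S$, then $v\perp\!\!\!\perp u\mid S\cup T$ for every $u\in K$ and every $T\subseteq K\setminus u$.*
2. *Otherwise, some $u\in K$ satisfies $v\not\perp\!\!\!\perp u\mid S\cup T$ for every $T\subseteq K\setminus u$.*

Fix a pad size $\ell\ge1$ and an order allowance $r\in\{0,1,\dots,\infty\}$. For $|K|\ge\ell$, the procedure WIDE$(v,K,S)$ works as follows.

1. Cover $K$ by $\lceil |K|/\ell\rceil$ blocks $K'\subseteq K$ of size $\ell$.
2. For each block $K'$ and each $u\in K'$, hold a *vote* among the queries $CI(v;u\mid S\cup T)$ with $T\subseteq K'\setminus u$ and $|T|\le r$.
3. Return IND if every vote has a strict majority for "independent", and DEP otherwise.

A call holds at most $2m$ votes. Each vote consists of
$$b(\ell,r)=\sum_{j\le r}\binom{\ell-1}{j}$$
distinct queries. Call a vote *clean* if fewer than half of its answers are wrong. By Composition and Decomposition, $v\perp\!\!\!\perp K\mid S$ holds exactly when it holds for every block. Prop. 2 therefore gives the following.

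**Corollary 1.** *If all its votes are clean, WIDE$(v,K,S)$ returns IND if and only if $v\perp\!\!\!\perp K\mid S$.*

### 3.2 THE SEARCH BOTTLENECK

Suppose we know one set $K$ of size at least $\ell$ with $v\perp\!\!\!\perp K\mid S$. We call it a *pad*. Then WIDE$(v,K\cup u,S)$ decides $v\perp\!\!\!\perp u\mid S$ for every $u$. So a single pad inside $N(x)$, together with the set $\mathrm{Pa}(x)$, reveals all of $N(x)$.

Trying every possible pad takes about $m^\ell$ steps, which is superpolynomial for $\ell\approx\log\log m$. A pad cannot be grown from scratch by WIDE, since WIDE needs $\ell$ elements to begin with. Random sampling is inefficient when almost all vertices descend from $x$. Our main task is to deduce where the pads are.

## 4 THE DEDUCE-AND-VOTE ALGORITHM

### 4.1 FROM SEARCHING FOR PADS TO DEDUCING THEM

Put $t=\ell+d$ and assume $m>t$. DV stores its findings as *marks*. When it establishes $u\perp\!\!\!\perp v\mid S$, it marks the pair $\{u,v\}$ and every triple $(u,w,v)$ with $w\in S$. The triples $(u,w,v)$ and $(v,w,u)$ are identified. Marks are created only by the following procedure.

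**Algorithm 1** TRY$(v,S,K)$

1. Replace $K$ by $K\setminus(S\cup v)$. If $|S|>d$ or $|K|<\ell$, return.
2. If WIDE$(v,K,S)=$ DEP, return.
3. For every $u\notin S\cup v$ with WIDE$(v,K\cup u,S)=$ IND, mark $\{u,v\}$ and all $(u,w,v)$ with $w\in S$.

The marks guide the construction of tentative graphs from the bottom up.

**Algorithm 2** PEEL

Start with $W=V$. While $|W|>t$, look for $v\in W$ and $P\subseteq W\setminus v$, with $|P|\le d$, such that:

- **(P1)** WIDE$(v,\,W\setminus(P\cup v),\,P)=$ IND;
- **(P2)** no pair $\{u,v\}$ with $u\in P$ is marked;
- **(P3)** no triple $(a,v,b)$ with $a,b\in P$ is marked.

If there is such a choice, set $P_v=P$ and delete $v$ from $W$. Otherwise stop. Return the final set $C=W$, called the *core*.

These conditions adapt the removability test of Mokhtarian et al. [2021]. In their setting, an exact oracle certifies that the deleted vertex can be a sink. Here PEEL may delete a vertex that is an ancestor of almost the whole graph, and the analysis must allow for this.

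**Definition 2** (Hypotheses)**.** Suppose $|C|=t$. Each ordering of $C$ and each $j\in\{0,\dots,t\}$ define a DAG $\mathcal H$, called a *hypothesis*, with the following parent sets.

- A peeled vertex $v$ has parents $P_v$.
- Each of the first $j$ vertices of $C$ has all earlier vertices of $C$ as parents.
- Every other $v\in C$ has as parents the earlier $u\in C$ for which $\{u,v\}$ is unmarked.

The *$\mathcal H$-order* lists $C$ first, and then the peeled vertices in reverse order of deletion.

Candidate pads are read off a hypothesis by the next two constructions. The first uses the elimination rule of Dor and Tarsi [1992].

**Definition 3** (Hull)**.** A vertex $v\in W$ is *removable from $W$* in $\mathcal H$ if both of the following hold:

- every unshielded triple $a-v-b$ inside $W$ is a v-structure;
- there is no v-structure $v\to c\leftarrow u$ inside $W$.

The set $\mathrm{hull}_{\mathcal H}(Y)$ is obtained from $V$ by deleting removable vertices outside $Y$, one at a time, until none is left to delete.

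**Definition 4** (Reach)**.** Consider the walks $x=c_0,c_1,\dots,c_i$ in the skeleton of $\mathcal H$ in which $i\ge1$, $c_1\notin B$, and every three consecutive vertices form an unshielded triple that is not a v-structure. The set of their endpoints $c_i$ is $\mathrm{reach}_{\mathcal H}(x,B)$.

Both sets are computable in polynomial time without any CIT. For the second, search over ordered pairs of adjacent vertices.

### 4.2 THE DV ALGORITHM

All ties are broken by a fixed rule, so DV is deterministic.

**Algorithm 3** DV: Deduce-and-Vote

**Input:** $V$, a CI tester, and parameters $d,\ell,r$

1. Start with no marks. Repeat the following round until a round adds no mark.
   - Run PEEL.
   - If $|C|>t$, call TRY$(v,S,C)$ for all $v$ and all $S\subseteq V\setminus v$ with $|S|\le d$.
   - If $|C|=t$, form all hypotheses. Then, for each hypothesis $\mathcal H$, do (a) and (b).
     - **(a)** For all $x$ and all $S\subseteq V\setminus x$ with $|S|\le d$, let $A=\mathrm{hull}_{\mathcal H}(S\cup x)$. If $|A|>t$, call TRY$(x,S,A)$. Otherwise call GUESS$(x,A\cup C)$.
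     - **(b)** For all $y$, all $P\subseteq V\setminus y$ with $|P|\le d$, and all $x\in P$, let $Z=\{u\notin P\cup y: u\perp\!\!\!\perp_{\mathcal H}y\mid P\}$. If $|Z|\ge\ell$, call TRY$(y,P\setminus x,Z)$. Otherwise call GUESS$(x,Z\cup P\cup y\cup C)$.
2. Let $\mathcal U$ be the graph of unmarked pairs. Let $R$ be the vertex set left after repeatedly deleting vertices of degree at most $d$ from a copy of $\mathcal U$. The output skeleton is $\mathcal U$ without the edges inside $R$.
3. Orient an unshielded triple $a-c-b$ as a v-structure if $\{a,b\}$ is marked and $(a,c,b)$ is not. Resolve conflicts arbitrarily, and apply Meek's rules.

The subroutine GUESS$(x,F)$ calls TRY$(x,\,S,\,V\setminus\mathrm{reach}_{\mathcal H}(x,B))$ for all $S\subseteq B\subseteq F\setminus x$.

**Algorithm Walkthrough.** Consider a vertex $x$ that still lacks a pad, although all its descendants have one. Some hypothesis is then correct on the descendants of $x$. If the hull of $x$ and its parents is large, that hull supplies a pad.

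Otherwise, the obstacle is that false neighbors of $x$ look like children of $x$. Step (b) examines the last false neighbor $y$. If many vertices precede $y$, they give a pad that refutes the edge between $x$ and $y$. If few do, then all false neighbors lie in a small known set, and GUESS enumerates them. Once they are known, the reach of the true children is exactly $\mathrm{De}(x)$, and its complement supplies a pad.

Deleting an edge from a graph whose d-separations are all true is also the backward move of Chickering [2002]. Here we must find a deletion that comes with a large pad.

### 4.3 ILLUSTRATIVE EXAMPLE

Attach many chains of triangles to a hub $0$. Each chain has its own vertices $1,\dots,T$, with triangles $\{0,1,2\},\{2,3,4\},\dots$. In all chains but one, orient the edges away from the hub. In the exceptional chain, replace the triangles by the v-structures $1\to0\leftarrow2$, $3\to2\leftarrow4$, and so on.

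Vertices $1$ and $2$ of the exceptional chain are independent. Conditioning on any vertex outside that chain makes them dependent, so almost every pad is useless.

Now suppose a hypothesis treats all chains alike, with full triangles and no v-structures. Step (b), with $y=1$ and $P=\{2\}$, finds $Z=\{3,\dots,T\}$. If $T-2\ge\ell$, the call TRY$(1,\emptyset,Z)$ removes the false edge $1-2$. If the chains are much shorter, the exceptional one cannot be located at all. This observation is the basis of Section 5.

### 4.4 THEORETICAL GUARANTEES

Define
$$\mathrm{Top}=\{v:|\mathrm{Nd}(v)|<t\}.$$
A vertex lies in Top only if it is an ancestor of nearly every variable.

**Theorem 1** (Correctness of DV)**.** *Let $\mathcal G$ have in-degree at most $d$, and let $m>t=\ell+d$. Whatever the answers, DV holds at most $m^{d+6}2^{O(t\log t)}$ votes, runs in time $m^{d+O(1)}2^{O(t\log t)}$, and uses CITs of order at most $d+\min\{r,\ell-1\}$. If every call to WIDE returns the correct answer, then:*

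1. *$|\mathrm{Top}|\le t$, and the output skeleton is correct on every pair not contained in Top.*
2. *An unshielded triple of $\mathcal G$ whose ends are not both in Top is marked if and only if it is not a v-structure.*
3. *The SHD is at most $dt$.*
4. *If $\mathcal G$ has more than $t$ sources, the output is the CPDAG of $\mathcal G$.*

**Theorem 2** (Recovery under persistent noise)**.** *Fix $d\ge1$ and $p<1/2$. Let $\ell$ be the least positive integer with*
$$b(\ell,r)\ge\frac{(d+8)\ln m}{2(1/2-p)^2}.$$
*Choose $r$ in either of the following ways.*

1. *Take $r=\infty$. Then $t=\log\log m+O(1)$, and all CITs have order less than $t$.*
2. *Take $r=k-d$ for a fixed $k\ge d+2$. Then $t=O((\log m)^{1/(k-d)})$, and all CITs have order at most $k$.*

*For all sufficiently large $m$, DV runs in time $m^{d+O(1)}$, with an absolute constant in the exponent. For every DAG of in-degree at most $d$ and every $p$-bounded noise, conclusions 1–4 of Thm. 1 hold with probability at least $1-1/m$.*

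The same algorithm handles adversarial errors, with no identifiability assumption.

**Corollary 2** (Adversarial errors)**.** *Let $\mathcal G$ have in-degree at most $d$, and suppose that at most $e\ge1$ answers are wrong. Take $r=\infty$ and $\ell=\lfloor\log e\rfloor+3$, and assume $m>t$. Then conclusions 1–4 of Thm. 1 hold. In particular, the SHD is at most $d(\log e+d+3)$.*

This is immediate, since every vote has $2^{\ell-1}>2e$ queries and is therefore clean.

**Remark 1.** The SHD bounds concern the skeleton. A v-structure missed inside Top can change, through Meek's rules, which distant edges are compelled. We claim the full CPDAG only in conclusion 4.

## 5 LOWER BOUNDS

For $d\ge2$, define
$$c_d=\max_{a\in\{1,\dots,d\}}\Big(d-\frac{a-1}{2}-\frac da\Big).$$
The choices $a=d$ and $a=\lceil\sqrt{2d}\rceil$ give $c_d\ge\max\{(d-1)/2,\ d-\sqrt{2d}\}$.

**Theorem 3** (Limits of error correction)**.** *Fix $d\ge2$ and i.i.d. noise with rate $p\in(0,1/2)$. Consider any algorithm, possibly randomized, with unlimited time and unlimited queries. For each item below and all large $m$, there is a DAG of in-degree at most $d$ on which the stated failure has probability $1-o(1)$.*

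1. *The SHD is at least $(c_d-o(1))\log\log m$.*
2. *The DAG has at least $\log\log m-O(1)$ sources, and the output skeleton is wrong.*
3. *If the algorithm uses only CITs of order at most a fixed $k$, the SHD is $\Omega((\log m)^{1/(k+2)})$.*

Thus the error count of DV is asymptotically within a factor $d/c_d\le4$ of the optimum, and this factor tends to 1 as $d$ grows. Its source threshold is optimal up to an additive constant.

**Remark 2.** The scale $\log\log m$ comes from comparing two exponentials. Altering a gadget of $T$ vertices at the top of the graph changes at most about $2^T$ answers. Noise imitates those changes with probability $\exp(-O(2^T))$. When $2^T\ll\log m$, it does so in many of the roughly $m/T$ unaltered gadgets.

**Remark 3.** Some restriction on the dependence among errors is necessary. Suppose that all queries on the same pair are flipped together with probability $p$, independently across pairs. For a uniformly random subgraph of a fixed perfect matching, each possible edge is then observed through one noisy bit. Every algorithm makes at least $pm/2$ errors in expectation.

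## 6 CONCLUSION

For DAGs of bounded in-degree under independent persistent errors, logical inference reduces the number of wrong edges from a constant fraction of all edges to $O(\log\log m)$. It does so in polynomial time, and for $d\ge2$ no method improves this order of growth.

These results are theoretical, and DV has not been tuned for practice. Tests computed from one sample can have strongly correlated errors, particularly when they are logically related [Faller and Janzing, 2025]. Such errors need not be $p$-bounded. Finding the attainable accuracy between Definition 1 and the model of Remark 3 remains open.

## References

M. Braverman and E. Mossel. Noisy sorting without resampling. In *SODA*, 2008.

F. Bromberg and D. Margaritis. Improving the reliability of causal discovery from small data sets using argumentation. *JMLR*, 10:301–340, 2009.

D. M. Chickering. Optimal structure identification with greedy search. *JMLR*, 3:507–554, 2002.

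D. Colombo and M. H. Maathuis. Order-independent constraint-based causal structure learning. *JMLR*, 15:3741–3782, 2014.

D. Dor and M. Tarsi. A simple algorithm to construct a consistent extension of a partially oriented graph. Technical Report R-185, UCLA, 1992.

P. M. Faller and D. Janzing. On different notions of redundancy in conditional-independence-based discovery of graphical models. arXiv:2502.08531, 2025.

J. Harviainen, P. Parviainen, and V. S. Sharma. Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563, 2026.

A. Hyttinen, F. Eberhardt, and M. Järvisalo. Constraint-based causal discovery: Conflict resolution with answer set programming. In *UAI*, 2014.

R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. In *APPROX-RANDOM*, 2010.

J. Kim, I. Hwang, and S. Lee. Causal discovery with deductive reasoning: One less problem. In *UAI*, 2024.

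J. Kim and S. Lee. Don't test what you can deduce: Causal discovery with logical inference. 2026.

S. L. Lauritzen. *Graphical Models*. Clarendon Press, 1996.

C. Meek. Causal inference and causal explanation with background knowledge. In *UAI*, 1995.

E. Mokhtarian, S. Akbari, A. Ghassami, and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992, 2021.

A. Panconesi and A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM Journal on Computing*, 26:350–368, 1997.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

T. Verma and J. Pearl. Causal networks: Semantics and expressiveness. In *UAI*, 1988.

T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, 1990.

## A RULES AND STANDARD FACTS

The d-separation relation is symmetric. For disjoint sets, it satisfies the following rules, where juxtaposition denotes union.

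- **Composition and Decomposition:** $A\perp\!\!\!\perp BD\mid S$ if and only if $A\perp\!\!\!\perp B\mid S$ and $A\perp\!\!\!\perp D\mid S$.
- **Weak Union:** $A\perp\!\!\!\perp BD\mid S$ implies $A\perp\!\!\!\perp B\mid SD$.
- **Contraction:** $A\perp\!\!\!\perp B\mid S$ and $A\perp\!\!\!\perp D\mid SB$ imply $A\perp\!\!\!\perp BD\mid S$.
- **Intersection:** $A\perp\!\!\!\perp B\mid SD$ and $A\perp\!\!\!\perp D\mid SB$ imply $A\perp\!\!\!\perp BD\mid S$.

We also use the following facts.

**(F1)** The local Markov property $x\perp\!\!\!\perp N(x)\mid\mathrm{Pa}(x)$ holds. Two vertices can be d-separated exactly when they are nonadjacent. A set separating the ends of an unshielded triple contains the middle vertex exactly when the triple is not a v-structure. Every vertex on a path active given $S$ lies in the smallest ancestral set containing $S$ and the endpoints [Spirtes et al., 2000].

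**(F2)** Suppose that, in some topological order of $\mathcal H$, each vertex $v$ is d-separated *in $\mathcal G$* from its other predecessors by $\mathrm{Pa}_{\mathcal H}(v)$. Then every d-separation of $\mathcal H$ holds in $\mathcal G$ [Verma and Pearl, 1988].

**(F3)** Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures [Verma and Pearl, 1990]. Meek's rules recover the CPDAG from these [Meek, 1995].

**(F4)** A d-separation holds exactly when the corresponding separation holds in the moral graph of the smallest ancestral set containing the query. In a DAG without v-structures, d-separation coincides with separation in the skeleton [Lauritzen, 1996].

**(F5)** Let $\xi_1,\dots,\xi_b\in\{0,1\}$ satisfy $\Pr[\xi_i=1\text{ for all }i\in J]\le p^{|J|}$ for every $J$, where $p<1/2$. Then $\Pr[\sum_i\xi_i\ge b/2]\le\exp(-2(1/2-p)^2b)$ [Panconesi and Srinivasan, 1997; Impagliazzo and Kabanets, 2010].

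## B OMITTED PROOFS

### B.1 PADDING

*Proof of Prop. 2.* Part 1 follows from Weak Union and Decomposition.

For part 2, take a shortest path from $v$ to $K$ that is active given $S$, and let $u$ be its endpoint. No interior vertex lies in $K$, since otherwise an initial segment would be a shorter active path. Adding $T\subseteq K\setminus u$ to the conditioning set therefore blocks no noncollider. Every open collider stays open, so the path remains active. □

### B.2 EVERY ROUND MAKES PROGRESS

In this subsection, all calls to WIDE are correct. Every mark therefore comes from a true d-separation.

Call $x$ *settled* if, for every $u\in N(x)$, the pair $\{u,x\}$ and all triples $(u,w,x)$ with $w\in\mathrm{Pa}(x)$ are marked. Within a round, "settled" and "marked" refer to the start of that round. The local Markov property gives:

> **(★)** If $K\subseteq\mathrm{Nd}(x)\cup x$ and $|K\cap N(x)|\ge\ell$, then $x$ is settled after TRY$(x,\mathrm{Pa}(x),K)$. The size condition holds for any such $K$ with $|K|>t$.

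**Lemma 1** (Peeling protects settled vertices)**.** *At every stage of PEEL, each settled $c\in W$ satisfies*
$$c\perp\!\!\!\perp N(c)\cap W\mid \mathrm{Pa}(c)\cap W.$$

*Proof.* For $W=V$, this is (F1). Suppose the statement holds for $W$, and a vertex $v\ne c$ is deleted with set $P$. If $v\notin\mathrm{Pa}(c)$, apply Decomposition.

Now let $v\in\mathrm{Pa}(c)$. Put $M=N(c)\cap W$ and $S=(\mathrm{Pa}(c)\cap W)\setminus v$. Since $c$ is adjacent to $v$, (P1) forces $c\in P$. Every triple $(u,v,c)$ with $u\in M$ is marked, so (P3) gives $P\cap M=\emptyset$. Hence
$$P\setminus S\subseteq\mathrm{De}(c)\cup c.$$
By (P1), Weak Union and Decomposition, we have $v\perp\!\!\!\perp M\mid S\cup P$.

Suppose that some path from $v$ to $M$ were active given $S$. Its endpoints and $S$ lie in the ancestral set $\mathrm{Nd}(c)$, so the whole path lies there by (F1). It would avoid $P\setminus S$ and remain active given $S\cup P$, a contradiction.

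Thus $v\perp\!\!\!\perp M\mid S$. Together with $c\perp\!\!\!\perp M\mid S\cup v$, Contraction and Decomposition give $c\perp\!\!\!\perp M\mid S$. □

**Lemma 2** (A large core gives progress)**.** *If PEEL returns $C$ with $|C|>t$, then the round adds a mark.*

*Proof.* Let $x$ be the last vertex of $C$ in a topological order of $\mathcal G$, so that $C\subseteq\mathrm{Nd}(x)\cup x$.

Suppose $x$ were settled. Then $x$ and $P=\mathrm{Pa}(x)\cap C$ would satisfy (P1) by Lemma 1. They would satisfy (P2) and (P3) because marks come from true separations. PEEL would therefore not have stopped.

So $x$ is unsettled, and the call TRY$(x,\mathrm{Pa}(x),C)$ settles it by (★). □

A *removal sequence* for $\mathcal H$ starts from $V$ and repeatedly deletes a vertex that is removable from the current set. It is *complete* if it deletes every vertex.

**Lemma 3** (Removal sequences)**.**

1. *Orienting the skeleton of $\mathcal H$ along the reverse of a complete removal sequence gives a DAG Markov equivalent to $\mathcal H$.*
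2. *Suppose a removal sequence ends at $X\supseteq Y$. Then $\mathrm{hull}_{\mathcal H}(Y)\subseteq X$, and the sequence extends to a complete one that passes through $\mathrm{hull}_{\mathcal H}(Y)$.*

*Proof.* For part 1, consider an unshielded triple and the first of its vertices to be deleted. If this is the middle vertex, the triple is a v-structure in both DAGs. If it is an end, the triple is a v-structure in neither. Apply (F3).

For part 2, note that removability is monotone: a vertex removable from $W$ is removable from every subset of $W$ that contains it. Let $A=\mathrm{hull}_{\mathcal H}(Y)$. If the given sequence deleted a vertex of $A$, the first such vertex would be removable from $A$ and would lie outside $Y$. This contradicts the definition of $A$. Hence $A\subseteq X$.

Next delete $X\setminus A$ in the order used to compute the hull. Each current set is contained in the corresponding set of that computation, so monotonicity applies. Finally, delete $A$ in reverse $\mathcal H$-order. This is allowed because a sink of an induced subgraph is removable. □

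**Lemma 4** (A small core gives progress)**.** *If PEEL returns $C$ with $|C|=t$ and some vertex outside Top is unsettled, then the round adds a mark.*

*Proof.* Every descendant of a vertex outside Top is also outside Top. We can therefore choose an unsettled $x\notin\mathrm{Top}$ whose proper descendants are all settled. Put
$$D=\mathrm{De}(x),\qquad X=V\setminus D=\mathrm{Nd}(x)\cup x.$$
Note that $|N(x)|\ge t-d=\ell$.

Fix a topological order of $\mathcal G$ that lists $X$ before $D$, and call it the $\mathcal G$-order. Let $\mathcal H$ be the hypothesis given by the restriction of this order to $C$, with $j=|C\cap X|$.

*Step 1: Every d-separation of $\mathcal H$ holds in $\mathcal G$.* We check the condition of (F2) in the $\mathcal H$-order. For a peeled vertex, it is (P1). For a vertex of $C\cap X$, it is vacuous.

A vertex $c\in C\cap D$ is settled, and its predecessors in $C$ lie in $\mathrm{Nd}(c)$. Hence $\mathrm{Pa}_{\mathcal H}(c)=\mathrm{Pa}(c)\cap C$, and Lemma 1 with Decomposition gives the condition.

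In particular, by (F1), vertices adjacent in $\mathcal G$ are adjacent in $\mathcal H$.

*Step 2: Every $c\in D$ has the same neighbors in $\mathcal H$ as in $\mathcal G$.* Let $u\neq c$ be nonadjacent to $c$ in $\mathcal G$. Either $u\in N(c)$, or $u\in\mathrm{De}(c)\subseteq D$ and $c\in N(u)$. In both cases, $\{u,c\}$ is marked. By (P2) and Definition 2, a marked pair can be adjacent in $\mathcal H$ only if it lies inside $C\cap X$. So $u$ and $c$ are nonadjacent in $\mathcal H$.

*Step 3: Deleting $D$ in reverse $\mathcal G$-order is a removal sequence for $\mathcal H$.* Let $c\in D$, and let $W$ consist of $c$ and its predecessors in the $\mathcal G$-order. By Step 2, the $\mathcal H$-neighbors of $c$ in $W$ are exactly $\mathrm{Pa}(c)$.

Consider an unshielded triple $a-c-b$ of $\mathcal H$ inside $W$. Some set separates $a$ and $b$ in $\mathcal H$, and hence also in $\mathcal G$. This set omits $c$, because $a\to c\leftarrow b$ in $\mathcal G$. By (F1), the triple is a v-structure of $\mathcal H$.

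Now suppose that $\mathcal H$ had a v-structure $c\to w\leftarrow u$ inside $W$. Then $w\in\mathrm{Pa}(c)$ and $u\in N(c)$, so $(u,w,c)$ is marked. If $w$ was peeled, this contradicts (P3). If $w\in C$, its $\mathcal H$-parents precede it in the $\mathcal G$-order, whereas $c$ follows it. Both cases are impossible, so $c$ is removable from $W$.

Put $A=\mathrm{hull}_{\mathcal H}(\mathrm{Pa}(x)\cup x)$. By Lemma 3, we have $A\subseteq X$, and there is a DAG $\mathcal H'$, Markov equivalent to $\mathcal H$, with a topological order of the form
$$A,\qquad X\setminus A,\qquad D\ \text{(in the $\mathcal G$-order)}.$$
Call this the $\mathcal H'$-order. By Step 2, each vertex of $D$ has the same parents in $\mathcal H'$ as in $\mathcal G$.

Let $B$ be the set of $\mathcal H$-neighbors of $x$ that lie in $X$. It contains $\mathrm{Pa}(x)$.

*Step 4: If $B\subseteq F$, then GUESS$(x,F)$ settles $x$.* By (★), it suffices to show that $\mathrm{reach}_{\mathcal H}(x,B)=D$.

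Take a walk as in Definition 4. Since $c_1\notin B$, we have $c_1\in D$, and so $x\to c_1$ in $\mathcal H'$. No consecutive triple is a v-structure, so the whole walk is directed in $\mathcal H'$. It therefore stays in $D$.

Conversely, let $c\in D$, and take a shortest directed path from $x$ to $c$ in $\mathcal G$. Its consecutive triples are unshielded in $\mathcal G$, and hence in $\mathcal H$ by Step 2. The path is also directed in $\mathcal H'$, so none of these triples is a v-structure. Thus $c\in\mathrm{reach}_{\mathcal H}(x,B)$.

*Step 5: One of the calls adds a mark.* If $|A|>t$, step (a) settles $x$ by (★). If $|A|\le t$ and $B\subseteq A\cup C$, step (a) settles $x$ by Step 4.

In the remaining case, let $y$ be the last vertex of $B\setminus(A\cup C)$ in the $\mathcal H'$-order. Let $Q$ be the set of its predecessors in that order, and let $P=\mathrm{Pa}_{\mathcal H'}(y)$. Then
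$$A\subseteq Q\subseteq X,\qquad x\in P,\qquad y\in N(x),\qquad B\subseteq Q\cup y\cup C.$$

We first show that $|P|\le d$. Let $v$ be the last vertex of $P\cup y$ in the $\mathcal H$-order. If $v\ne y$ and some $a\in P\setminus v$ were nonadjacent to $v$, then $a\to y\leftarrow v$ would be a v-structure of $\mathcal H'$. It would also be one of $\mathcal H$, contradicting the choice of $v$. So $v$ is adjacent to every other member of $P\cup y$, which gives
$$P\cup y\subseteq\mathrm{Pa}_{\mathcal H}(v)\cup v.$$
Since $y\notin C$, the vertex $v$ was peeled and has at most $d$ parents in $\mathcal H$. Hence $|P|\le d$.

Step (b) therefore considers $(y,P,x)$. Its set $Z$ contains $Q\setminus P$, by the local Markov property of $\mathcal H'$.

If $|Z|<\ell$, then GUESS is called with the set $Z\cup P\cup y\cup C$. This set contains $B$, so $x$ becomes settled by Step 4.

If $|Z|\ge\ell$, we use two independences in $\mathcal G$. Step 1 gives $y\perp\!\!\!\perp Z\mid P$, and so
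$$y\perp\!\!\!\perp Q\setminus P\mid P.$$
Since $\mathrm{Pa}(x)\subseteq Q\setminus x\subseteq\mathrm{Nd}(x)$ and $y\in N(x)$, the local Markov property and Weak Union give
$$y\perp\!\!\!\perp x\mid Q\setminus x.$$
Intersection and Decomposition yield $y\perp\!\!\!\perp x\mid P\setminus x$. Contraction with $y\perp\!\!\!\perp Z\mid P$ then yields
$$y\perp\!\!\!\perp Z\cup x\mid P\setminus x.$$
So TRY$(y,P\setminus x,Z)$ marks $\{x,y\}$. This mark is new, because $x$ and $y$ are adjacent in $\mathcal H$ and $y\notin C$. □

### B.3 UPPER BOUNDS

*Proof of Thm. 1.*

*Cost.* There are $\binom m2(m-1)$ possible marks, so there are at most $m^3$ rounds. In each round, PEEL makes at most $m^{d+2}$ calls to WIDE. There are at most $(t+1)!$ hypotheses. For each of them, steps (a) and (b) consider at most $(d+1)m^{d+1}$ choices.

Every set passed to GUESS has at most $2t$ elements, so each choice causes at most $9^t$ calls to TRY. A round with a large core makes only $m^{d+1}$ such calls at most. Each TRY calls WIDE at most $m$ times, and each WIDE holds at most $2m$ votes.

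Multiplying gives at most $m^{d+6}2^{O(t\log t)}$ votes, each with at most $2^{\ell-1}$ queries. All graph computations take time polynomial in $m$ with an absolute exponent. The bound on the order follows from the definition of WIDE.

*Conclusions 1 and 2.* Each vertex of Top occupies one of the first $t$ positions of any topological order, so $|\mathrm{Top}|\le t$. The last round adds no mark. By Lemmas 2 and 4, every vertex outside Top is then settled.

Let $u$ and $v$ be nonadjacent, with $v\notin\mathrm{Top}$. Either $u\in N(v)$, or $u$ is a descendant of $v$. In the latter case, $u\notin\mathrm{Top}$ and $v\in N(u)$. In both cases, $\{u,v\}$ is marked. No true edge is ever marked. So $\mathcal U$ contains the true skeleton and agrees with it on all pairs not contained in Top.

If the ends of an unshielded triple are marked, (F1) shows that the triple is marked exactly when it is not a v-structure. This proves conclusion 2.

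Next, we show that $R\subseteq\mathrm{Top}$. Otherwise, take the topologically last vertex of $R\setminus\mathrm{Top}$. Its $\mathcal U$-neighbors are its true neighbors, and none of its children lies in $R$. It therefore has at most $d$ neighbors in $R$, contradicting the definition of $R$. Conclusion 1 follows.

*Conclusion 3.* Every missing edge lies inside $R$, so there are at most $d|R|$ of them. Every false edge lies inside Top and has an end outside $R$. Charge it to the end deleted first when $R$ was computed. Each vertex of $\mathrm{Top}\setminus R$ is charged at most $d$ times. The total number of errors is at most $d|\mathrm{Top}|\le dt$.

*Conclusion 4.* If there are more than $t$ sources, every vertex has at least $t$ non-descendants. Hence Top is empty, and the skeleton and all v-structures are correct. Apply (F3). □

*Proof of Thm. 2.* For $r=\infty$, we have $b(\ell,r)=2^{\ell-1}$. For fixed $r\ge2$, we have $b(\ell,r)=\Theta(\ell^r)$. These give the stated values of $t$. In both cases, $t\log t=o(\log m)$. For large $m$, Thm. 1 therefore bounds the number of votes by $m^{d+7}$ and the time by $m^{d+O(1)}$.

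Consider the ideal run, in which every call to WIDE returns the truth. Its calls, and thus its list of votes, depend on $\mathcal G$ but not on the noise. By (F5), each vote on this list is unclean with probability at most $m^{-(d+8)}$. With probability at least $1-1/m$, all of them are clean.

On this event, Cor. 1 and induction on the calls show that the actual run coincides with the ideal run. Thm. 1 now applies. □

### B.4 LOWER BOUNDS

*Proof of Thm. 3.*

*Construction.* Choose integers $a\in\{2,\dots,d\}$, $h\ge1$ and $\sigma\ge0$. Put
$$T=(h-1)a+d,\qquad q=\lfloor(m-1-\sigma)/T\rfloor.$$
Take a hub, $\sigma$ isolated vertices, and $q$ disjoint *arms*. Each arm has vertices at positions $1,\dots,T$. The hub serves as position $0$ for every arm but belongs to none. Any leftover vertices are children of the hub.

The *windows* of an arm are the sets $\{ja,\dots,ja+d\}$ for $0\le j<h$. Let $\mathcal M$ be the undirected graph that makes every window a clique and joins the hub to the leftover vertices.

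Obtain $\mathcal G_0$ by orienting the edges in each arm toward larger positions. The parents of an arm vertex all lie in the first window containing it. So $\mathcal G_0$ has in-degree at most $d$ and no v-structures.

For $1\le i\le q$, obtain $\mathcal G_i$ from $\mathcal G_0$ by replacing the edges in the windows of arm $i$ with
$$ja+s\ \to\ ja\qquad(0\le j<h,\ 1\le s\le d).$$
This is a DAG of in-degree at most $d$, and its moral graph is $\mathcal M$. Every vertex of arm $i$ is an ancestor of the hub in $\mathcal G_i$.

*Distance between skeletons.* In each arm, every window contributes at least $ad-\binom a2$ new edges to $\mathcal M$. In $\mathcal G_i$, the windows of arm $i$ contain $hd$ edges in total. So the skeleton of $\mathcal G_i$ is $\mathcal M$ with $L$ edges removed, where $L$ does not depend on $i$ and
$$L\ \ge\ ha\Big(d-\frac{a-1}2-\frac da\Big),\qquad ha\ge T-d.$$
For distinct $i,j\ge1$, the skeletons of $\mathcal G_i$ and $\mathcal G_j$ have SHD $2L$.

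*Distance between answer tables.* Consider a query that mentions a non-isolated vertex outside arm $i$. Let $A$ be the smallest ancestral set of $\mathcal G_i$ containing the query. It contains the hub, and hence all of arm $i$. By (F4), the answer in $\mathcal G_i$ is given by separation in $\mathcal M[A]$.

The set $A$ is also ancestral in $\mathcal G_0$. The DAG $\mathcal G_0[A]$ has skeleton $\mathcal M[A]$ and no v-structures. By (F4), the answer in $\mathcal G_0$ is the same.

A query with an isolated endpoint has the answer "independent" in both graphs. So the two tables can differ only when both endpoints lie in arm $i$ and the conditioning set contains only vertices of that arm or isolated vertices. The number of such queries is at most
$$w=T^2\,2^{T+\sigma}.$$
If $\sigma=0$ and only queries of order at most $k$ are available, we may take $w=(T+1)^{k+2}$ instead.

*Change of measure.* Give the algorithm all available answers. Let $\Pr_i$ be the joint law of these answers and the algorithm's randomness when the true graph is $\mathcal G_i$. Each differing query contributes a likelihood ratio of at most $1/p$. Thus $\Pr_i[E]\le p^{-w}\Pr_0[E]$ for every event $E$.

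Let $E_i$ be the event that the output has SHD less than $L$ from $\mathcal G_i$. By the triangle inequality, $E_1,\dots,E_q$ are disjoint. Therefore
$$\min_{1\le i\le q}\Pr\nolimits_i[E_i]\ \le\ \frac1q\sum_{i=1}^q p^{-w}\Pr\nolimits_0[E_i]\ \le\ \frac{p^{-w}}q.$$
Suppose that $w\le\ln m/(2\ln(1/p))$, and that $T$ and $\sigma$ are at most polylogarithmic in $m$. Then the right side is at most $\sqrt m/q=o(1)$. On some $\mathcal G_i$, the algorithm thus makes at least $L$ errors with probability $1-o(1)$.

*Choice of parameters.* In each case, take the free parameter as large as the bound on $w$ permits.

1. Take $\sigma=0$ and an $a$ attaining $c_d$. This $a$ is at least 2, since $a=1$ gives the value 0. Maximizing $h$ gives $T=(1-o(1))\log\log m$, and so $L\ge(c_d-o(1))\log\log m$.
2. Take $h=1$ and $a=d$, so that $T=d$ and $L=\binom d2\ge1$. Maximizing $\sigma$ gives $\sigma=\log\log m-O(1)$. Every isolated vertex is a source.
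3. Take $\sigma=0$ and $a=d$, and use $w=(T+1)^{k+2}$. Maximizing $h$ gives $T=\Theta((\log m)^{1/(k+2)})$, and $L\ge(T-d)(d-1)/2$. □
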